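\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\nsc}{nsc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\range}[1]{[\![#1]\!]}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}

\title{\LARGE \bf Lower and Upper Bounds on the Gap Between Necessary and Sufficient Conditions for Sparse Input Recovery of Linear Systems by $\ell_1$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poe, Mallada and Vidal gave two simple conditions for $\ell_1$-minimization to recover the sparse inputs of a linear system $(A,\Psi,C)$ with unknown initial state: a necessary one on $C\Psi$, and a sufficient one that also involves $A$. They suggested, without a bound, that the gap between the two grows with $d=\dim\ker C$. We determine its worst-case size for $s$-sparse inputs on $m$ channels, assuming that $C\Psi$ has nullspace constant at most $\theta<1/2$ at some order $t\ge5s$ and that $m$ exceeds a constant multiple of $t+d$. We provide (1) systems on which uniform recovery requires excluding on the order of $\min\{m,sd\,e^{csd/t}\}$ channels, (2) systems on which recovery of $N$ randomly supported inputs fails with probability on the order of $\min\{1,(Nsd/m)e^{cd/t}\}$, and (3) upper bounds of both forms for every $A$. The constants, including $c$, depend only on $\theta$ and differ between the lower and upper bounds. With no margin below $1/2$, we show that $(d+1)s$ is exactly the smallest order of the nullspace property that bounds the number of excluded channels independently of $m$.
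\end{abstract}

\section{INTRODUCTION}

An output measurement fixes the state of a linear system only up to the kernel of the output matrix. When the inputs are known, \textit{observability} ensures that later measurements supply the missing part. When they are unknown, the unmeasured part of the state can imitate an input, and further structure is needed to tell the two apart.

Sparsity is one such structure. In the static setting, $\ell_1$-minimization recovers all sparse vectors exactly when the measurement matrix has the \textit{nullspace property} (NUP) \cite{FR}, a criterion that extends to any family of supports closed under taking subsets \cite{Kaba}. Sefati, Cowan and Vidal \cite{Sefati} proposed an $\ell_1$ program for systems with sparse inputs, and Poe, Mallada and Vidal \cite{PMV} characterized its success at each horizon. They also isolated two conditions that do not involve the horizon: the NUP of $C\Psi$ is necessary, and the NUP of a larger subspace, which depends on the dynamics, is sufficient. In \cite[Sec.~IV-C]{PMV} they suggest that the two are close when $\ker C$ has small dimension. Later work \cite{PMV2} treats invertibility over an infinite horizon, and \cite{Survey} surveys the area. We know of no bound on this gap for general systems.

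Over one time step, the problem is sparse recovery in the presence of an unknown vector from a known subspace. Bandeira, Scheinberg and Vicente \cite{BSV} give guarantees when the subspace and the measurement matrix jointly satisfy a nullspace or isometry condition. Davenport et al.\ \cite{DLBB} show that Gaussian matrices tolerate the adversarial deletion of rows. The closest work is that of Kong, Qiao and Sen \cite{KQS}, who analyze basis pursuit on a random support when the whole nullspace is an arbitrary subspace of dimension $d$. They obtain error bounds governed by $sd/m$. In our setting this is the case of injective $C\Psi$. We allow $C\Psi$ to be compressive and assume nothing about it beyond its nullspace constant.

In this work, we consider a system $\Sigma=(A,\Psi,C)$,
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+\Psi u_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$, $y_k\in\RR^p$ and $d=\dim\ker C\ge1$. We ask how much the necessary condition alone can guarantee about $s$-sparse inputs. We measure this by the number $\kappa_N$ of input channels that must be excluded for uniform recovery, and by the probability $\rho_N$ of failure on random supports over $N$ steps. Suppose that $C\Psi$ has nullspace constant at most $\theta<1/2$ at an order $t\ge5s$. Our contributions are as follows.
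\begin{enumerate}
\item For every $m$ above a constant multiple of $t+d$, we construct systems with
\begin{align*}
\kappa_N&\gtrsim\min\{m,\;sd\,e^{c\,sd/t}\},\\
\rho_N&\gtrsim\min\{1,\;(Nsd/m)\,e^{c\,d/t}\}
\end{align*}
at every horizon, although their outputs determine all $s$-sparse inputs (Theorem~\ref{thm:lower}).
\item We prove that no system does worse, up to the implied factors and the value of $c$, all of which depend only on $\theta$ (Theorem~\ref{thm:upper}). The bound on $\rho_N$ is the main technical step.
\item Dropping these assumptions on $\theta$ and $t$, we show that the plain NUP of order $(d+1)s$ gives $\kappa_N\le2ds$, while order $(d+1)s-1$ gives no bound independent of $m$ (Theorem~\ref{thm:exact}).
\item For systems observable in one step, we show that a different decoder removes the factor $N$, and that the remaining failure probability is unavoidable for any decoder, up to the constants (Corollary~\ref{cor:decoder}).
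\end{enumerate}
The two exponents differ by a factor of $s$. For $t=5s$ and large $m\ge(Ns)^3$, an unmeasured state of dimension $O(\log m)$ can already force a constant fraction of the channels to be excluded. Yet random supports are recovered with high probability, for every $A$, until $d$ is of order $s\log m$.

\section{PRELIMINARIES}

\subsection{Notation}
We write $\range{m}=\{0,\dots,m-1\}$ and call its elements \textit{channels}. The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere, and $\|h\|_0=|\supp h|$. The family of sets of at most $s$ channels is $\Delta_s$. The pseudoinverse of $J$ is $J^+$.

\subsection{The Nullspace Property}
The \textit{nullspace constant} of a subspace $\UU$ is
\[
\nsc(\UU,\Delta_t)=\max_{T\in\Delta_t}\ \max_{h\in\UU\setminus\{0\}}\frac{\|h_T\|_1}{\|h\|_1},
\]
taken to be zero if $\UU=0$. For a matrix we use its kernel. The $t$-NUP is the condition $\nsc<1/2$. It implies that basis pursuit recovers all $t$-sparse vectors, and in particular that the matrix is injective on them. The following is a standard property of Gaussian matrices \cite[Chs.~6 and 9]{FR}.

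\begin{proposition}\label{prop:gauss}
For each $\theta\in(0,1/2]$ there is $g\ge2$ such that, whenever $1\le t\le L$ and $q\ge gt\ln(eL/t)$, some $q\times L$ matrix has $\nsc(\cdot,\Delta_t)\le\theta/2$ and has every $\min\{q,L\}$ of its columns linearly independent.
\end{proposition}

\begin{corollary}\label{cor:gauss}
Let $a_0=1/(2eg)$. For all integers $d,\ell\ge1$ there is a $d\times L$ matrix $\Phi$ with $\nsc(\Phi,\Delta_\ell)\le\theta/2$ and $L\ge a_0d\,e^{a_0d/\ell}$.
\end{corollary}
\begin{proof}
Put $x=d/(g\ell)$. If $x\le2$, take the identity. Otherwise Proposition~\ref{prop:gauss} applies with $L=\lfloor\ell e^{x-1}\rfloor$, and $L\ge\ell xe^{x/2}/(2e)$ since $e^{x/2}\ge x$.
\end{proof}

Deleting columns does not increase the nullspace constant, so any smaller $L$ is also available.

\subsection{Linear Dynamical Systems with Sparse Inputs}
Stack the inputs as $U_N=(u_0,\dots,u_{N-1})$ and the outputs as $Y_N=(y_0,\dots,y_N)$. Then \eqref{eq:sys} reads $Y_N=\OO_Nx_0+\Gamma_NU_N$, where $\OO_N$ stacks $C,CA,\dots,CA^N$. The program studied in \cite{Sefati,PMV} is
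\begin{equation}\label{D1}
\min_{x_0,U_N}\|U_N\|_1\ \text{ s.t. }\ Y_N=\OO_Nx_0+\Gamma_NU_N.\tag{$D_1$}
\end{equation}
We say that an input is \textit{recovered} if it is the input component of every solution. This does not depend on the initial state, which is then also recovered if $\ker\OO_N=0$. Define
\[
\KK_0=\ker C\Psi,\qquad\KK_1=\{h:C\Psi h\in CA\ker C\}.
\]
The $s$-NUP of $\KK_0$ is the necessary condition of \cite{PMV}, and the $s$-NUP of $\KK_1$ is the sufficient one. Note that $\KK_0\subseteq\KK_1$ and $\dim(\KK_1/\KK_0)\le d$.

\begin{definition}
Fix $s\le m$.
\begin{itemize}
\item $\kappa_N(\Sigma)$ is the least size of a set $T$ of channels such that every input whose entries $u_k$ are $s$-sparse and vanish on $T$ is recovered.
\item $\rho_N(\Sigma)$ is the probability that some input with $\supp u_k\subseteq S_k$ is not recovered, where $S_0,\dots,S_{N-1}$ are independent uniform sets of $s$ channels.
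\item A set $S$ is \textit{lost} if some nonzero $h\in\KK_1$, called a \textit{witness}, has $\|h_S\|_1\ge\|h_{S^c}\|_1$. We write $\pi$ for the fraction of sets of size $s$ that are lost, and $L^*$ for the largest number of pairwise disjoint lost sets in $\Delta_s$.
\end{itemize}
\end{definition}

Supersets of lost sets are lost. The sets that are not lost form the largest simplicial complex, in the sense of \cite{Kaba}, on which the sufficient condition holds. The next lemma is that condition applied support by support.

\begin{lemma}\label{lem:reduce}
For every $N$, $\kappa_N\le sL^*$ and $\rho_N\le N\pi$.
\end{lemma}
\begin{proof}
Suppose that no $S_k=\supp u_k$ is lost. Any other feasible input differs from $U_N$ by an input $(h_k)$ that produces zero output from some initial state. Along that trajectory $x_k,x_{k+1}\in\ker C$, so $h_k\in\KK_1$. For each nonzero $h_k$,
\[
\|u_k+h_k\|_1\ge\|u_k\|_1-\|(h_k)_{S_k}\|_1+\|(h_k)_{S_k^c}\|_1>\|u_k\|_1.
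\]
Thus $U_N$ is recovered. The bound on $\rho_N$ is now a union bound. For $\kappa_N$, take $T$ to be the union of a maximal family of disjoint lost sets in $\Delta_s$.
\end{proof}

\section{LOWER BOUNDS ON THE GAP}

The idea is that $d$ unmeasured states can cancel the $d$ sensors on which a large group of channels depends. If a very small input can charge those states, the cancellation is available at every time step, even from a zero initial state.

\subsection{A Family of Systems}

\begin{lemma}\label{lem:real}
For each $\theta\in(0,1/2]$ there is $b_0\ge8$ with the following property. Let $\UU\subseteq\RR^{m_1}$ be a subspace and $\Phi:\UU\to\RR^d$ a linear map with $\nsc(\ker\Phi,\Delta_t)<\theta$. Let $\epsilon>0$ and $m\ge\max\{2m_1,b_0(t+d)\}$. Then there is a system with $m$ inputs, whose first $m_1$ channels we identify with $\RR^{m_1}$, such that:
\begin{enumerate}
\item $\dim\ker C=d$, $\nsc(C\Psi,\Delta_t)<\theta$, $A^2=0$ and $\ker\OO_1=0$.
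\item For every $N\ge1$, $Y_N$ determines $x_0$ and $U_N$ among inputs with $t$-sparse entries.
\item Suppose $v\in\UU$ and $S\subseteq\supp v$ satisfy
\[
\|v_S\|_1-\|v_{S^c}\|_1>\epsilon\|v\|_1.
\]
If some $u_k$ has the same signs as $v$ on $S$, then $U_N$ is not a minimizer of \eqref{D1}.
\end{enumerate}
The system has $p=d+m_1-\dim\UU+q$ outputs, where $q=\lceil gt\ln(em/t)\rceil$.
\end{lemma}
\begin{proof}
Choose $b_0$ so that $q\le m/4$. Write inputs as $(v,w)\in\RR^{m_1}\times\RR^{m-m_1}$. Extend $\Phi$ linearly to $\RR^{m_1}$, and let $E$ have full row rank and kernel $\UU$. Let $[\Theta'\ \Theta'']$ be a $q\times m$ matrix from Proposition~\ref{prop:gauss}, split in the same way. Put
\[
B_\eta(v,w)=(\Phi v,\;Ev,\;\eta\Theta'v+\Theta''w).
\]
The kernel of $B_0$ is the direct sum of $\UU\cap\ker\Phi$ and $\ker\Theta''$ on disjoint channels, so $\nsc(B_0,\Delta_t)<\theta$. Limits of unit vectors of $\ker B_\eta$, as $\eta\to0$, lie in $\ker B_0$. Hence $\nsc(B_\eta,\Delta_t)<\theta$ for all small $\eta>0$.

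Since $\Theta''$ has full row rank, $D=-\eta(\Theta'')^+\Theta'$ satisfies $B_\eta(v,Dv)=(\Phi v,0,0)$ for $v\in\UU$. Also $\dim\ker\Theta''\ge m/4\ge d$, so there is an injective linear map $J:\RR^d\to\ker\Theta''$. Take $\eta>0$ and $J$ small enough that
\[
\|Dv\|_1+\|J\Phi v\|_1\le\epsilon\|v\|_1\quad\text{for all }v.
\]
Define $G(v,w)=J^+(w-Dv)$. The system has state $(z,y)\in\RR^d\times\RR^p$, output $y$, and dynamics
\begin{equation}\label{eq:example}
z_{k+1}=Gu_k,\qquad y_{k+1}=B_\eta u_k-(z_k,0,0).
\end{equation}
Here $C\Psi=B_\eta$ and $A(z,y)=(0,-(z,0,0))$, which gives (1).

The last block of $y_{k+1}$ is $[\eta\Theta'\ \Theta'']u_k$. Rescaling columns preserves injectivity on $t$-sparse vectors, so this block determines $u_k$. The first block of $y_1$ then determines $z_0$. This gives (2).

For (3), let $H$ be the input with $h_k=(v,Dv)$, with $h_{k-1}=(0,J\Phi v)$ if $k\ge1$, and with all other entries zero. Start from the zero state if $k\ge1$, and from $(\Phi v,0)$ if $k=0$. We have $B_\eta(0,J\Phi v)=0$ and $G(0,J\Phi v)=\Phi v$, so in both cases $z_k=\Phi v$ and the output vanishes up to time $k$. Then $y_{k+1}=0$ and $z_{k+1}=G(v,Dv)=0$, so it vanishes at all times. Therefore $U_N-\alpha H$ is feasible for \eqref{D1}, and for small $\alpha>0$,
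\[
\|U_N-\alpha H\|_1\le\|U_N\|_1-\alpha\big(\|v_S\|_1-\|v_{S^c}\|_1-\epsilon\|v\|_1\big).
\]
The right side is less than $\|U_N\|_1$.
\end{proof}

\subsection{Excluded Channels and Random Supports}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For each $\theta\in(0,1/2)$ there is $a>0$ with the following property. For all integers $d\ge1$, $t\ge s\ge1$ and $m\ge b_0(t+d)$, there are systems $\Sigma,\Sigma'$ with $m$ inputs, satisfying (1) and (2) of Lemma~\ref{lem:real}, such that for every $N\ge1$,
\begin{align*}
\kappa_N(\Sigma)&\ge a\min\{m,\;sd\,e^{asd/t}\},\\
\rho_N(\Sigma')&\ge a\min\{1,\;(Nsd/m)\,e^{ad/t}\}.
\end{align*}
The system $\Sigma'$ has $d+\lceil gt\ln(em/t)\rceil$ outputs.
\end{theorem}
\begin{proof}
For $\Sigma$, let $\ell=\lceil t/s\rceil\le2t/s$. Take $\Phi$ from Corollary~\ref{cor:gauss}, deleting columns only as needed to ensure $L\le m/(4s)$. Form $L$ disjoint groups of $2s-1$ channels. Let $\UU$ consist of the vectors constant on each group, and apply $\Phi$ to the $L$ constants. Any $t$ entries of such a vector have at most the mass of its $\ell$ heaviest groups, so the kernel has nullspace constant at most $\theta/2$ at order $t$.

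Apply Lemma~\ref{lem:real} with $\epsilon=1/(2s)$. Taking $v$ to be the indicator of a group, we see that an input positive on $s$ channels of that group is not recovered. An excluded set must therefore contain $s$ channels of every group, and
\[
\kappa_N\ge sL\ge\min\{m/8,\;a_0sd\,e^{a_0sd/(2t)}\}.
\]

For $\Sigma'$, take $\Phi$ from Corollary~\ref{cor:gauss} with $\ell=t$, deleting columns only as needed to ensure $L\le m/2$. Then $L\ge\min\{m/3,\,a_0de^{a_0d/t}\}$. Apply Lemma~\ref{lem:real} with $\UU=\RR^L$ and $\epsilon=1/2$. Taking $v=\pm e_j$ shows that recovery fails whenever one of the first $L$ channels is active at some time. Hence
\[
\rho_N\ge1-(1-L/m)^{Ns}\ge\tfrac12\min\{1,NsL/m\}.
\]
Both claims follow with $a=a_0/2$.
\end{proof}

The failure of $\Sigma'$ occurs for every choice of nonzero amplitudes, so it also applies to the random inputs simulated in \cite{PMV}.

\section{MATCHING UPPER BOUNDS}

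Throughout this section, $\nsc(C\Psi,\Delta_t)\le\theta<1/2$. We put $\gamma=\theta/(1-\theta)$ and $\delta=1-\gamma\in(0,1]$, and for integers $\tau\ge1$,
\begin{equation}\label{eq:beta}
\beta(\tau)=\frac{4e\tau}{\delta}\Big(\frac5\delta\Big)^{4d/(\delta\tau)}.
\end{equation}

\subsection{A Packing Bound}
Witnesses that concentrate on different channels are far apart in $\KK_1/\KK_0$, which has dimension at most $d$. We exploit this by a volume argument of the kind used in \cite{LN,FPRU}.

Given a set $R$ of channels, call $v$ \textit{admissible} if $\supp v\subseteq R$, $\|v\|_0\le t/2$, $\|v\|_1=1$, and there is $w$ with
\[
v+w\in\KK_1,\qquad\|w\|_1\le1,\qquad\|w_R\|_1\le1/4.
\]
Define the \textit{overlap} $o(v,v')=\sum_j\min\{|v_j|,|v_j'|\}$.

\begin{lemma}\label{lem:pack}
Let $V$ be a random admissible vector with finitely many values, and let $\Lambda>0$. Suppose that for each value $v'$ of $V$ and each $\zeta\ge1$,
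\begin{equation}\label{eq:mgf}
\EE\,\zeta^{\tau o(V,v')}\le\exp(\zeta\tau^2/\Lambda).
\end{equation}
Then $\Lambda\le\beta(\tau)$.
\end{lemma}
\begin{proof}
For $|T|\le t$, the function $\|h_T\|_1-\gamma\|h_{T^c}\|_1$ is $1$-Lipschitz in $\ell_1$ and nonpositive on $\KK_0$. It is therefore a lower bound on the $\ell_1$ distance from $h$ to $\KK_0$.

Put $\epsilon=\delta/4$, and let $v,v'$ be admissible with $o(v,v')\le\epsilon$, so that $\|v-v'\|_1\ge2-2\epsilon$. Take $h=(v+w)-(v'+w')$ and $T=\supp v\cup\supp v'$. Since $T\subseteq R$, the number $\xi=\|(w-w')_T\|_1$ is at most $1/2$. Thus
\[
\|h_T\|_1-\gamma\|h_{T^c}\|_1\ge(2-2\epsilon-\xi)-\gamma(2-\xi)\ge\delta.
\]
A family of admissible vectors with pairwise overlaps at most $\epsilon$ therefore gives $\delta$-separated points in the ball of radius $2$ of $\KK_1/\KK_0$, with its quotient norm. Comparing volumes, the family has at most $(1+4/\delta)^d\le(5/\delta)^d$ members.

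Take a maximal such family among the values of $V$. Then $V$ always has overlap greater than $\epsilon$ with some member. Let $\zeta=\epsilon\Lambda/\tau$. If $\zeta<1$, we are done. Otherwise \eqref{eq:mgf} and Markov's inequality bound the probability of this for a given member by $(e/\zeta)^{\epsilon\tau}$. Hence $1\le(5/\delta)^d(e/\zeta)^{\epsilon\tau}$, which rearranges to the claim.
\end{proof}

\subsection{Excluded Channels}
We first apply the lemma to averages of disjoint witnesses. Passing to a random subfamily to limit their interaction is a standard device; see \cite{BT}.

\begin{proposition}\label{prop:disjoint}
If $\tau s\le t/2$, then $L^*\le16\beta(\tau)$.
\end{proposition}
\begin{proof}
Let $S_1,\dots,S_{L^*}\in\Delta_s$ be disjoint and lost, with $L^*\ge1$. Scale their witnesses as $v^l+w^l$, where $v^l$ is supported in $S_l$, $w^l$ vanishes on $S_l$, and $\|w^l\|_1\le\|v^l\|_1=1$. Keep each index independently with probability $1/8$, and let $R$ be the union of the kept sets. Given that $l$ is kept, $\EE\|w^l_R\|_1\le1/8$. By Markov's inequality, some outcome has a set $I$ of at least $L^*/16$ kept indices with $\|w^l_R\|_1\le1/4$.

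Let $V=\tau^{-1}\sum_{i=1}^\tau v^{l_i}$, with the $l_i$ independent and uniform in $I$. This vector is admissible. For a fixed value $v'$, the quantity $\tau o(V,v')$ is at most the number of $l_i$ among the at most $\tau$ indices used by $v'$. So the left side of \eqref{eq:mgf} is at most $(1+\zeta\tau/|I|)^\tau$, and Lemma~\ref{lem:pack} applies with $\Lambda=|I|$.
\end{proof}

\subsection{Random Supports}
The argument above spends $s$ channels on each of the $\tau$ random choices, which forces $\tau\le t/(2s)$. We now show that when many supports are lost, each choice can be made at the price of one channel. This allows $\tau$ to be of order $t$. The first step is to fix signs, so that witnesses on overlapping supports can be added without cancellation.

A \textit{pattern} is a vector $\sigma\in\{0,\pm1\}^m$, and its size is $\|\sigma\|_0$. It \textit{extends} a pattern $\phi$ if the two agree on $\supp\phi$. Call $\phi$ a \textit{core} if there is $v+w\in\KK_1$ with $\sign v=\phi$, with $w$ vanishing on $\supp\phi$, and with $\|w\|_1\le\|v\|_1=1$. Every lost set contains the support of a core.

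Fix an ordering of the cores and one pair $(v,w)$ for each. A pattern $\sigma$ is \textit{bad} if it extends a core. In that case $(v^\sigma,w^\sigma)$ denotes the pair of the first core that it extends. In the next two lemmas $m\ge64s$, and $\nu$ is the fraction of patterns of size $2s$ that are bad.

Removing randomness from signs at the cost of doubling the support is familiar for a fixed sign sequence \cite{CLMW}. To treat all signs at once we use Pajor's lemma \cite{Pajor}: a family $\mathcal G\subseteq\{\pm1\}^Z$ shatters at least $|\mathcal G|$ subsets of $Z$. Here a set is \textit{shattered} if every choice of signs on it extends to a member of $\mathcal G$.

\begin{lemma}\label{lem:signs}
$\pi\le2\nu$.
\end{lemma}
\begin{proof}
Fix a set $Z$ of $2s$ channels, and let $\mathcal G$ consist of the patterns with support $Z$ that are not bad. A lost subset of $Z$ contains the support of a core, and so is not shattered. By Pajor's lemma, $Z$ has no more lost subsets than bad patterns with support $Z$.

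Averaging over $Z$, a uniform subset of a uniform $Z$ is lost with probability at most $\nu$. With probability at least $1/2$ this subset has size at least $s$. Given any such size it is a uniform set of that size, and so is lost with probability at least $\pi$.
\end{proof}

Next we find a family of bad patterns in which any one entry can be replaced in many ways.

\begin{lemma}\label{lem:prune}
Suppose $\nu>0$, and put $r=\lfloor m/16\rfloor$ and $\lambda=\nu r/(8s)$. There are a set $R$ of $r$ channels and a family $\BB$ of bad patterns of size $2s$, supported in $R$, such that:
\begin{enumerate}
\item $\BB$ contains at least a fraction $\nu/4$ of the patterns of size $2s$ supported in $R$.
\item $\|w^\sigma_R\|_1\le1/4$ for all $\sigma\in\BB$.
\item A pattern obtained by deleting one entry from a member of $\BB$ has at least $\lambda$ extensions in $\BB$.
\end{enumerate}
\end{lemma}
\begin{proof}
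Draw distinct channels $j_1,\dots,j_r$ uniformly and let $R$ be their set. Form $\sigma$ by putting independent uniform signs on the first $2s$ of them. Set $w^\sigma=0$ for patterns that are not bad. We claim that for each $i$,
\begin{equation}\label{eq:leak}
\EE|w^\sigma_{j_i}|\le\nu/(m-2s).
\end{equation}
For $i>2s$ this holds because, given $\sigma$, the channel $j_i$ is uniform among $m-2s$ channels.

For $i\le2s$, let $\sigma^-$ be $\sigma$ with entry $j_i$ deleted. If $w^\sigma_{j_i}\ne0$, then $j_i$ lies outside the first core extended by $\sigma$. That core is then also the first one extended by $\sigma^-$. Hence $|w^\sigma_{j_i}|\le|w^{\sigma^-}_{j_i}|$ in all cases. The pattern $\sigma^-$ is bad with probability at most $\nu$, and given $\sigma^-$ the channel $j_i$ is uniform among $m-2s+1$ channels. This proves \eqref{eq:leak}.

Summing over $i$ gives $\EE\|w_R^\sigma\|_1\le\nu/8$. So with probability at least $\nu/2$, the pattern $\sigma$ is bad and satisfies (2). Given $R$, it is uniform among the patterns of size $2s$ in $R$. Thus for some $R$, the bad patterns satisfying (2) form a fraction at least $\nu/2$ of these.

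Starting from this family, repeatedly find a pattern of size $2s-1$ that has at least one but fewer than $\lambda$ extensions in the family, and remove those extensions. Each pattern of size $2s-1$ is used at most once. Since $r\ge4s$, the number of patterns of size $2s-1$ in $R$, divided by the number of size $2s$, is $s/(r-2s+1)\le2s/r$. We therefore remove a fraction at most $2s\lambda/r=\nu/4$. What remains satisfies (1)--(3).
\end{proof}

We now build an admissible vector by accumulating witnesses, replacing a channel whenever it has collected mass $1/\tau$. This local resampling is in the spirit of \cite{MT}, though the analysis is different.

\begin{proposition}\label{prop:random}
If $2s+\tau-1\le t/2$, then
\[
\pi\le2^{11}s\,\beta(\tau)/m.
\]
\end{proposition}
\begin{proof}
The claim is trivial if $m<64s$, and follows from Lemma~\ref{lem:signs} if $\nu=0$. Otherwise take $R,\BB,\lambda$ from Lemma~\ref{lem:prune}. It suffices to show $\lambda\le4\beta(\tau)$, because $r\ge m/32$ and $\pi\le2\nu=16s\lambda/r$. We may therefore assume $\lambda\ge4\tau$.

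Start with $V=0$ and $\sigma$ uniform in $\BB$, and repeat the following steps.
\begin{enumerate}
\item Add $\alpha v^\sigma$ to $V$, with $\alpha\ge0$ as large as possible subject to $\|V\|_1\le1$ and $\|V\|_\infty\le1/\tau$.
\item If $\|V\|_1=1$, stop. Otherwise some $j\in\supp\sigma$ has $|V_j|=1/\tau$. \textit{Retire} the first such channel and delete its entry from $\sigma$.
\item Replace the resulting pattern by a uniform choice among its extensions in $\BB$ that use no retired channel.
\end{enumerate}

\textit{The output is admissible.} Retired channels keep mass $1/\tau$, and $\|V\|_1<1$ at each retirement. So there are at most $\tau-1$ retirements. Step 3 then excludes at most $2(\tau-1)$ extensions, leaving at least $\lambda/2$. The process thus stops with
\[
\|V\|_0\le2s+\tau-1\le t/2.
\]
Each channel enters $\sigma$ at most once and keeps its sign until it is retired. Hence no cancellation occurs, and the coefficients $\alpha$ sum to $\|V\|_1=1$. The same convex combination of the vectors $w^\sigma$ shows that $V$ is admissible.

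\textit{The overlaps are small.} Fix a value $v'$ of $V$ and $\zeta\ge1$. The numbers $\omega_j=\tau|v'_j|$ lie in $[0,1]$ and sum to $\tau$, and $\zeta^{\omega_j}\le1+\zeta\omega_j$. Moreover,
\[
\zeta^{\tau o(V,v')}\le\prod_{j\text{ ever in }\supp\sigma}\zeta^{\omega_j}.
\]
Given the past, Step 3 selects any particular channel with probability at most $4/\lambda$. So each of the at most $\tau-1$ replacements contributes a factor with conditional mean at most $e^{4\zeta\tau/\lambda}$.

It remains to bound the product over the initial support. For a uniform subset of $R$ of size $2s$, Maclaurin's inequality bounds its mean by $(1+\zeta\tau/r)^{2s}\le e^x$, where $x=2s\zeta\tau/r$. The product is at least $1$, and the law of the initial pattern has density at most $4/\nu$ relative to the uniform law. Its mean is therefore at most
\[
1+\frac4\nu(e^x-1)\le e^{4x/\nu}=e^{\zeta\tau/\lambda}.
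\]
Multiplying these bounds gives \eqref{eq:mgf} with $\Lambda=\lambda/4$, and Lemma~\ref{lem:pack} yields $\lambda\le4\beta(\tau)$.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
For each $\theta\in(0,1/2)$ there is $b>0$ with the following property. If $\dim\ker C=d\ge1$ and $\nsc(C\Psi,\Delta_t)\le\theta$ for some $t\ge5s$, then for every $A$ and every $N\ge1$,
\[
\kappa_N\le b\,sd\,e^{bsd/t},\qquad\rho_N\le b\,\frac{Nsd}{m}\,e^{bd/t}.
\]
\end{theorem}
\begin{proof}
For $\tau=\min\{d,\tau_0\}$, equation \eqref{eq:beta} gives
\[
\beta(\tau)\le\frac{4ed}{\delta}\Big(\frac5\delta\Big)^{(4/\delta)(1+d/\tau_0)}.
\]
Use $\tau_0=\lfloor t/(2s)\rfloor\ge t/(4s)$ in Proposition~\ref{prop:disjoint}. Use $\tau_0=\lceil t/10\rceil$ in Proposition~\ref{prop:random}, which is allowed since $2s+t/10\le t/2$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\section{TIGHT CASES}

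\subsection{The Nullspace Property Without a Margin}
The constant $b$ grows as $\theta\to1/2$. We now find the exact order at which no margin is needed. The positive half adapts the linear-algebraic treatment of disjoint failing supports in \cite{KQS} to the quotient $\KK_1/\KK_0$.

\begin{theorem}[Exact Order]\label{thm:exact}
Let $d,s\ge1$.
\begin{enumerate}
\item If $\dim\ker C=d$ and $C\Psi$ satisfies the $(d+1)s$-NUP, then $\kappa_N\le2ds$ for every $N$.
\item For every $L$ there is a system with $\dim\ker C=d$, such that $C\Psi$ satisfies the $((d+1)s-1)$-NUP and $\kappa_N\ge L$ for every $N\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), it suffices to show $L^*\le2d$. Let $S_l\in\Delta_s$ be disjoint lost sets with witnesses $h^l$. For any subfamily, with union $T$, and any combination $h=\sum_lc_lh^l$ over it,
\begin{equation}\label{eq:dom}
\begin{split}
\|h_T\|_1&\ge\sum_l|c_l|\big(\|h^l_{S_l}\|_1-\|h^l_{T\setminus S_l}\|_1\big)\\
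&\ge\sum_l|c_l|\,\|h^l_{T^c}\|_1\ge\|h_{T^c}\|_1.
\end{split}
\end{equation}
If $d+1$ witnesses were independent, some nonzero combination of them would lie in $\KK_0$, and \eqref{eq:dom} would contradict the NUP. So at most $d$ of the witnesses form a basis for the span of all of them. Let $T_0$ be the union of their sets.

For any other witness $h^l$, apply \eqref{eq:dom} to the relation expressing it in this basis. Here $h=0$, so $h^l$ vanishes outside $T_0\cup S_l$. It is nonzero on $S_l$. These other witnesses are therefore independent, and there are at most $d$ of them.

For (2), assume $L>d$ and take a $d\times L$ matrix $\Phi$ with every $d$ columns independent. By compactness there is $\mu\in(0,1/2]$ such that every $c\in\ker\Phi$ with $\|c\|_1=1$ has $d+1$ entries of magnitude at least $\mu$. Let $f$ consist of $s$ ones followed by $\lceil s/\mu\rceil$ equal positive entries with sum $s-\mu/2$. Each of the latter is at most $\mu$. Put $\UU=\{c\otimes f:c\in\RR^L\}$, with $\Phi$ acting on $c$.

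For $c\in\ker\Phi$ with $\|c\|_1=1$, the $(d+1)s$ largest entries of $c\otimes f$ may be chosen among those coming from the ones of $f$. Each is at least $\mu$, and together they have mass at most $s$. So any $(d+1)s-1$ entries have mass at most $s-\mu$, which is less than half of $\|c\otimes f\|_1=2s-\mu/2$.

Apply Lemma~\ref{lem:real} with $\theta=1/2$, $t=(d+1)s-1$, $\epsilon=\mu/(4s)$ and $m$ large. Recovery fails on the $s$ unit entries of each $e_l\otimes f$. These are $L$ disjoint sets, so $\kappa_N\ge L$.
\end{proof}

\subsection{Other Decoders}
The factor $N$ in $\rho_N$ is a cost of solving \eqref{D1} over the whole horizon. The rest of the bound is inherent in the problem.

\begin{corollary}\label{cor:decoder}
Let the supports be drawn as in the definition of $\rho_N$.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:upper}, suppose $\ker\OO_M=0$ with $1\le M\le N$. Then a sequence of linear programs recovers $x_0$ and every input on these supports, except with probability at most $b(Msd/m)e^{bd/t}$.
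\item For the parameters of Theorem~\ref{thm:lower}, some system satisfying (1) of Lemma~\ref{lem:real} has the following property. With probability at least $a\min\{1,(sd/m)e^{ad/t}\}$, two distinct inputs on these supports produce the same output from suitable initial states.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), solve \eqref{D1} at horizon $M$, which finds $x_0$ except with the stated probability. Given $x_k$, basis pursuit on $y_{k+1}-CAx_k=C\Psi u_k$ finds $u_k$, and hence $x_{k+1}$.

For (2), construct $\Sigma'$ as before but with $\eta=0$ in \eqref{eq:example}. Property (1) of Lemma~\ref{lem:real} still holds, and $D=0$. For each of the first $L$ channels $j$, the input $u_0=e_j$, followed by zeros, gives zero output from the state $(\Phi e_j,0)$. The set $S_0$ contains such a channel with probability at least $\frac12\min\{1,sL/m\}$.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

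We have quantified how far the necessary condition of \cite{PMV} can stand in for the sufficient one. Given a fixed margin at an order $t\ge5s$ and enough channels, the worst-case gap is linear in $\dim\ker C$ at first and exponential afterwards. The change occurs at dimension of order $t/s$ for uniform recovery, and of order $t$ for random supports. Beyond the constants, these guarantees can be improved only by assuming more about the system or by changing the decoder.

Several questions remain. Our constants are not optimized, and are too large to predict experiments of the size reported in \cite{PMV}. We have not determined their sharp dependence on $\theta$, or the behavior of $\rho_N$ for $s\le t<5s$. Finally, our examples sense different channels at very different scales, and it would be useful to know which conditioning assumptions rule out the exponential regime.

\begin{thebibliography}{99}
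\bibitem{Kaba} M. D. Kaba, M. Zhao, R. Vidal, D. P. Robinson, and E. Mallada, ``What is the largest sparsity pattern that can be recovered by 1-norm minimization?'' arXiv:1910.05652.
\end{thebibliography}

\end{document}
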